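# Distributed Signal Detection with One Real Number per User: Degree $D$ Is Worth $D^{2/3}$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds one draw from a $d$-dimensional Gaussian with identity covariance and sends a single message to a server. The server must decide whether the mean is zero or has norm at least $\varepsilon\in(0,1]$. The optimal number of users is known for $\ell$-bit messages. We determine how far it falls when a message may also contain one exact real number: the value at the sample of a polynomial or rational function of degree $D\ge 2$, chosen independently of the sample. Up to absolute constants, this number is worth $D^{2/3}$ bits, for both private-coin and public-coin protocols and with no restriction on the server. The main step is a sharp bound: the largest trace of Fisher information that one degree-$D$ statistic can carry about a Gaussian mean is $\Theta(\min(d,D^{2/3}))$.

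**Keywords:** signal detection, Gaussian mean testing, communication constraints, Fisher information, polynomial statistics, meta-analysis

## 1. Introduction

In distributed Gaussian mean testing, $n$ users observe independent samples from $\mathcal G(\mu,\mathbb I_d)$, one each, and simultaneously send messages to a server. Given $\varepsilon\in(0,1]$, the server must distinguish $\mu=0$ from $\|\mu\|\ge\varepsilon$, with error probability at most $1/3$ in each case. In a *private-coin* protocol the users have independent random seeds. In a *public-coin* protocol they also share a seed with the server.

For messages of $1\le\ell\le d$ bits, Acharya, Canonne and Tyagi (2020a) gave protocols with
$$O\left(\min\left(\frac{d^{3/2}}{\ell\varepsilon^2},\frac{d}{\varepsilon^4}\right)\right)\qquad\text{and}\qquad O\left(\frac{d}{\sqrt\ell\,\varepsilon^2}\right)$$
users in the two settings. They conjectured that both bounds are optimal, and Szabó, Vuursteen and van Zanten (2023) proved this.

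Every bit in these protocols is the sign of a linear or quadratic statistic. This raises the question of what a user could gain by reporting the exact value of a statistic. Acharya et al. (2020a, Theorem 16) treat one case: the exact squares of the coordinates still require $\Omega(d/\varepsilon^4)$ users. Some restriction is needed, because one arbitrary real number can encode the whole sample. We restrict the degree of the statistic and leave its coefficients, its precision and the server's rule free.

**Our results.** A rational function has degree at most $D$ if it is a ratio of two real polynomials of degree at most $D$. All implied constants in this paper are absolute. The first theorem concerns the trace of the Fisher information that a statistic carries about the mean.

**Theorem 1 (Information in One Real Number)** *Let $d,D\ge1$ and $X\sim\mathcal G(0,\mathbb I_d)$. Then*
$$\sup_f\ \mathbb E\big\|\mathbb E[X\mid f(X)]\big\|^2=\Theta\big(\min(d,D^{2/3})\big),$$
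*whether $f$ ranges over polynomials or over rational functions of degree at most $D$.*

For an $\ell$-bit message, the corresponding quantity is $\Theta(\min(d,\ell))$. Division gains only a constant factor in Theorem 1, although rational functions can be far better than polynomials at approximating non-smooth functions (Newman, 1964).

An *$(\ell,D)$-message* consists of $\ell\ge0$ arbitrary bits and one real number $f(x)$, where $x$ is the user's sample and $f$ is rational of degree at most $D$. The function $f$ may depend on the user and on the seeds, but not on the sample. Such messages can convey a $z$-score, a $\chi^2$ statistic, a $t$-statistic (through its square and its sign), or the $p$-value of any of these. Put
$$L:=\min\big(d,\ \ell+D^{2/3}\big).$$

**Theorem 2 (Private-Coin Complexity)** *For $\varepsilon\in(0,1]$, $\ell\ge0$ and $D\ge2$, the optimal number of users for private-coin Gaussian mean testing with $(\ell,D)$-messages is*
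$$\Theta\left(\min\left(\frac{d^{3/2}}{L\varepsilon^2},\frac d{\varepsilon^4}\right)\right).$$

**Theorem 3 (Public-Coin Complexity)** *For $\varepsilon\in(0,1]$, $\ell\ge0$ and $D\ge2$, the optimal number of users for public-coin Gaussian mean testing with $(\ell,D)$-messages is $\Theta\big(d/(\sqrt L\,\varepsilon^2)\big)$.*

Polynomials suffice for both upper bounds. At one extreme, an exact statistic of bounded degree is within a constant factor of a single bit. At the other, one real number per user attains the centralized complexity $\Theta(\sqrt d/\varepsilon^2)$ if and only if the permitted degree is $\Omega(d^{3/2})$. The results are information-theoretic, and our encoder is not computationally efficient.

**Related work.** The closest work is that of Vuursteen, Szabó, van der Vaart and van Zanten (2023), who study one real statistic per user as a model of meta-analysis. They allow any statistic with bounded first moment under the null, but require the server to threshold a Hölder continuous function of the messages. For $\varepsilon\le1$, their lower bounds are those of Theorems 2 and 3 with $\log n$ in place of $L$, and their upper bounds have $1$ in place of $L$. They also treat $\varepsilon>1$. The two sets of assumptions are incomparable. Ours allow every combination rule and give bounds with no logarithmic gap.

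Canonne and Nimitt (2026) extend the bit-constrained protocols to short shared seeds and heterogeneous users. Barnes, Han and Özgür (2020) bound the Fisher information of a quantized sample. Barnes and Özgür (2021) bound it by the mutual information between sample and message, which is infinite here. Real-valued messages have also been studied for exact computation (Abelson, 1980; Grigoriev, 2008; Blanc et al., 2026).

Our lower bound uses the restriction of a Gaussian polynomial to a random circle, which Kane (2011) used to bound Gaussian surface area. Our encoder combines random codebooks, as in channel simulation (Harsha et al., 2010), with Chebyshev amplification (Nisan and Szegedy, 1994; Valiant, 2015).

## 2. Preliminaries

We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change between uses. Logarithms are natural.

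Let $Y$ be the output of a channel $W$ on input $X\sim\mathcal G(\mu,\mathbb I_d)$. Its Fisher information matrix and largest trace are
$$F_W(\mu):=\operatorname{Cov}_\mu\big(\mathbb E_\mu[X\mid Y]\big),\qquad \tau(W):=\sup_\mu\operatorname{tr}F_W(\mu).$$
We have $0\preceq F_W(\mu)\preceq\mathbb I_d$, and postprocessing $Y$ can only decrease $F_W(\mu)$.

**Useful results from probability and analysis.** We use five known facts.

* **(F1) Measure change** (Acharya et al., 2020a, Lemma 5). A law $\nu$ with mean $m$ satisfies $\|m\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
* **(F2) Hypercontractivity** (Nelson, 1973). If $X,\tilde X$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\Pr[X\in A,\tilde X\in A]\le\gamma(A)^{2/(1+\rho)}$.
* **(F3) Anticoncentration** (Carbery and Wright, 2001). If $g$ is a polynomial of degree at most $m$ with $\mathbb E_\gamma g^2=1$, then $\gamma\{|g|\le s\}\le Cms^{1/m}$. Integrating gives $\mathbb E_\gamma\big|\log|g|\big|\le Cm^2$.
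* **(F4) Minimum modulus** (Levin, 1980, Chapter I, Theorem 11, with $R=4t$ and $\eta=1/32$). Let $g$ be holomorphic on $|z|\le22t$, with $g(0)\ne0$ and $|g|\le e^E|g(0)|$ there. Then $|g|\ge e^{-7E}|g(0)|$ on some circle $|z|=r$ with $2t\le r\le4t$.
* **(F5) Log-Sobolev inequality** (Mueller and Weissler, 1982). Let $\pi$ be uniform on the sphere of radius $\varepsilon$ in $\mathbb R^k$, $k\ge2$. For smooth $g>0$,
$$\operatorname{Ent}_\pi(g)\le\frac{\varepsilon^2}{2(k-1)}\int\frac{\|\nabla g\|^2}{g}\,d\pi .$$

### 2.1. Lower bound framework

The next lemma reduces the testing lower bounds to a bound on $\tau$. Szabó et al. (2023) reduce the bit-constrained problem to the same Fisher matrices. Appendix A gives a direct proof for continuous messages.

**Lemma 4** *Let $\varepsilon\in(0,1]$ and $1\le T\le d$. Suppose that a protocol solves Gaussian mean testing using only channels with $\tau(W)\le T$. With private coins, $n=\Omega(\min(d^{3/2}/(T\varepsilon^2),d/\varepsilon^4))$. With public coins, $n=\Omega(d/(\sqrt T\varepsilon^2))$.*

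## 3. Upper Bounds

### 3.1. A polynomial that quantizes $k$ coordinates

The encoder looks for a codeword that is unusually well correlated with the sample. The relevant threshold lies at the edge of the range of correlations, where a polynomial can switch value cheaply.

**Lemma 5** *For $1\le g\le k$ and $0<\eta<1/2$, there is a polynomial $h$ of degree $O(\sqrt{k/g}\,\log(1/\eta))$ with $|h|\le\eta$ on $[-8k,k/2-g]$ and $|h-1|\le\eta$ on $[k/2,k/2+g]$.*

**Proof** Map the first interval affinely onto $[-1,1]$. The second becomes $[1+\delta,1+2\delta]$, with $\delta=\Theta(g/k)$ and $\delta\le1$. For $y\ge0$, the Chebyshev polynomial $T_r$ satisfies
$$1+r^2y\le T_r(1+y)\le e^{r\sqrt{2y}}.$$
With $r=\lceil\delta^{-1/2}\rceil$, it maps the two intervals into $[-1,1]$ and $[2,e^4]$. Compose it with a Bernstein polynomial of $\mathbf 1\{y\ge3/2\}$ on $[-1,e^4]$. By Hoeffding's inequality, Bernstein degree $O(\log(1/\eta))$ suffices. ∎

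**Lemma 6 (Encoder)** *For every $k\ge k_0$, where $k_0$ is an absolute constant, there are a random polynomial $f$ on $\mathbb R^k$ of degree at most $Ck^{3/2}$ and a fixed map $\mathrm{Dec}:\mathbb R\to\mathbb R^k$ with the following properties. For $X\sim\mathcal G(\mu,\mathbb I_k)$ independent of $f$, the vector $V=\mathrm{Dec}(f(X))$ satisfies:*

*(a) $\|V\|\le4\sqrt k$ and $\mathbb E_0\langle V,X\rangle\ge ck$;*

*(b) if $\|\mu\|^2\le\sqrt k$, then $\|\mathbb E_\mu V-\mathbb E_0V\|\ge c\|\mu\|$;*

*(c) if $\|\mu\|^2\le\sqrt k$, then $\mathbb E_\mu VV^\top\preceq C(1+\|\mu\|^2)\mathbb I_k$.*

**Proof** *Construction.* Let $N=\lceil\sqrt k\,e^{k/2}\rceil$ and draw $a_1,\dots,a_N$ independently from $\mathcal G(0,\mathbb I_k)$. Obtain $v_j\in\mathbb Z^k$ from $a_j\mathbf 1\{\|a_j\|\le3\sqrt k\}$ by independent unbiased rounding of the coordinates. Then $\|v_j\|\le4\sqrt k$.

By a volume bound, there are $M=e^{O(k)}$ integer points of norm at most $4\sqrt k$. Number them $1,\dots,M$ in a fixed way, and let $b_j$ be the number of $v_j$. Set
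$$w=k^{-2},\qquad\Lambda=(2NM/w^2)^2,\qquad\eta=\sqrt{w/(6N^2\Lambda)},\qquad m=\lceil\log_2(1/\eta)\rceil=O(k).$$
Take $h$ from Lemma 5 with $g=1$, and write $s_j=\langle a_j,x\rangle-\|x\|^2/2$ and $h_j=h(s_j)$. With $\xi$ uniform on $[-1,1]$, define
$$\Pi(x)=\Big(\sum_jh_j-1\Big)^2+\sum_jh_j^2(1-h_j)^2+\sum_j\Big(\frac{s_j}{8k}\Big)^{2m},\qquad f(x)=\sum_jb_jh_j+\xi\Lambda\Pi(x).$$
The degree of $f$ is $O(k^{3/2})$. If $y$ is within $w$ of an integer $i\in\{1,\dots,M\}$, let $\mathrm{Dec}(y)$ be point number $i$. Otherwise let $\mathrm{Dec}(y)=0$.

*An ideal output.* Suppose that $\Lambda\Pi\le1/2$. Each $h_j$ is then within $2\Lambda^{-1/2}$ of $\{0,1\}$, and their sum is within $\Lambda^{-1/2}$ of $1$. So exactly one index $J$ has $h_J$ near $1$, and
$$\Big|\sum_jb_jh_j-b_J\Big|\le2NM\Lambda^{-1/2}=w^2 .$$
The last sum in $\Pi$ forces $|s_J|\le8k$. Since $h_J$ is near $1$, this gives $s_J>k/2-1$, and hence $\langle a_J,x\rangle>0$.

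Call the encoding *successful* if $\Lambda\Pi\le1/2$ and $|\xi|\Lambda\Pi\le w$. Put $V^*=v_J$ on success and $V^*=0$ otherwise. We claim that, conditionally on everything except $\xi$,
$$\Pr[V\ne V^*]\le4w. \tag{1}$$

If $\Lambda\Pi>1/2$, then $f(x)$ is uniform on an interval of length greater than $1$. It lies within $w$ of an integer with probability at most $4w$.

If $\Lambda\Pi\le1/2$, the only integer that can be within $w$ of $f(x)$ is $b_J$. A disagreement then requires $\big||\xi|\Lambda\Pi-w\big|\le w^2$, which has probability at most $2w^2/(w-w^2)\le4w$. This proves (1).

*The conditional mean.* Let $a^*$ equal $a_J\mathbf 1\{\|a_J\|\le3\sqrt k\}$ on success and $0$ otherwise. Success and $J$ depend only on $(s_j)_j$ and $\xi$. Therefore $V^*$ is an unbiased rounding of $a^*$, and the law of $a^*$ given $x$ is equivariant under orthogonal maps. It follows that
$$\mathbb E[V^*\mid X=x]=\kappa(\|x\|)\,x,\qquad\kappa\ge0 .$$

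We show that $\kappa\ge c$ on the shell $\mathcal S=\{x:|\|x\|^2-k|\le5\sqrt k\}$. With $r=\|x\|$, the $s_j$ are independent with density
$$\frac{e^{-s}}{r\sqrt{2\pi}}\exp\Big(-\frac{(s-r^2/2)^2}{2r^2}\Big).$$
For $x\in\mathcal S$ and any $g\ge1$, this gives
$$\Pr\big[s_j\in[\tfrac k2,\tfrac k2+1]\big]\ge\frac cN,\qquad\Pr\big[s_j>\tfrac k2-g\big]\le\frac{Ce^g}N,\qquad\Pr[s_j<-4k]\le\frac1N. \tag{2}$$
Given $s_j\in[k/2,k/2+1]$, the component of $a_j$ along $x$ has length at most $2\sqrt k$. Its orthogonal component has squared norm at most $2k$ with probability at least $1/2$.

Hence, with probability at least $c$, one index $j$ has $s_j\in[k/2,k/2+1]$ and $\|a_j\|\le3\sqrt k$, while all other scores lie in $[-4k,k/2-1]$. On this event $\Pi\le6N^2\eta^2=w/\Lambda$. The encoding then succeeds with $J=j$, and $\langle a^*,x\rangle\ge k/2$. So $\kappa\ge c$ on $\mathcal S$, which gives (a) for $V^*$.

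*Properties (b) and (c) for $V^*$.* By symmetry, $\mathbb E_0V^*=0$. For (b), rotate so that $\mu=\theta e_1$ with $0\le\theta\le k^{1/4}$. Averaging over the sign of $X_1$ gives
$$\mathbb E_\mu[\kappa(\|X\|)X_1]=\mathbb E_\mu[\kappa(\|X\|)X_1\tanh(\theta X_1)].$$
The integrand on the right is nonnegative. With probability at least $c$, we have both $X_1-\theta\in[1,2]$ and $|\sum_{i\ge2}X_i^2-k|\le3\sqrt k$. In that case $X\in\mathcal S$ and $X_1\tanh(\theta X_1)\ge(1+\theta)\tanh\theta\ge\theta$. This proves (b).

For a unit vector $u$, equivariance and $\|a^*\|^2\le9k$ give
$$\mathbb E[\langle V^*,u\rangle^2\mid X=x]\le\frac14+9k\Big(\frac{\langle x,u\rangle^2}{\|x\|^2}+\frac1{k-1}\Big).$$
Moreover,
$$\mathbb E_\mu\frac{\langle X,u\rangle^2}{\|X\|^2}\le\frac{2(1+\|\mu\|^2)}k+\Pr\big[\|X\|^2<k/2\big].$$
The last probability is $O(1/k)$ by Chebyshev's inequality. This proves (c).

*Returning to $V$.* By (1), the function $e(x)=\mathbb E[V-V^*\mid X=x]$ has norm at most $32w\sqrt k$. The total variation distance between $\mathcal G(\mu,\mathbb I_k)$ and $\gamma$ is at most $\|\mu\|/2$, so
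$$\|\mathbb E_\mu e-\mathbb E_0e\|\le32w\sqrt k\,\|\mu\|.$$
Replacing $V^*$ by $V$ changes the expectations in (a) and (c) by $O(wk)$. Since $w=k^{-2}$, all three properties hold for $V$ when $k_0$ is large enough. ∎

Let $k$ be the largest integer at most $d$ for which the degree bound $Ck^{3/2}$ is at most $D$. If there is no such $k\ge k_0$, take $k=1$ and $V=f(X)=X$, which satisfies (b) and (c). In either case,
$$k=\Theta\big(\min(d,D^{2/3})\big).$$

When $k\ge k_0$, property (a) and Cauchy–Schwarz give $\mathbb E\|\mathbb E[X\mid f,f(X)]\|^2\ge ck$, so some realization of $f$ attains this value. When $k=1$, the identity does. This proves the $\Omega(\cdot)$ half of Theorem 1.

### 3.2. Private-Coin Upper Bound

If $\ell\ge k$, then $L=\Theta(\min(d,\ell))$, and the protocols of Acharya et al. (2020a) give the upper bounds in Theorems 2 and 3. So assume $\ell<k$, in which case $L=\Theta(k)$. We use the standard quadratic test.

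**Lemma 7** *Let $Z\in\mathbb R^p$ have mean $\psi$ and covariance $\Sigma\preceq C(1+\|\psi\|^2)\mathbb I_p$. For $\alpha\in(0,1]$, $O(\sqrt p/\alpha^2)$ independent copies of $Z$ distinguish $\psi=0$ from $\|\psi\|\ge\alpha$ with error at most $1/100$.*

**Proof** Take two independent averages of $m$ copies each. Their inner product has mean $\|\psi\|^2$ and variance $2\psi^\top\Sigma\psi/m+\operatorname{tr}(\Sigma^2)/m^2$. If $m$ is a large enough multiple of $\sqrt p/\alpha^2$, the variance is at most $\max(\alpha,\|\psi\|)^4/400$. Threshold at $\alpha^2/2$ and apply Chebyshev's inequality. ∎

Applying Lemma 7 to $Z=(\|X\|^2-d)/\sqrt d$ with $\alpha=\varepsilon^2/\sqrt d$ gives a protocol with $O(d/\varepsilon^4)$ users.

For the other bound, cover the coordinates by $B=\lceil d/k\rceil$ blocks of size $k$, allowing overlap. Write $x^{(i)}$ for the restriction of $x$ to block $i$. Form teams of $B$ users, one for each block, of two kinds.

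* In a team of the first kind, each user applies an independent encoder to its block. The server decodes the messages, subtracts the known vector $\mathbb E_0V$ from each, and concatenates them into $Z\in\mathbb R^{Bk}$. Decoding does not use the private seeds.
* In a team of the second kind, the users send $(\|X^{(i)}\|^2-k)/\sqrt k$. This gives $Z'\in\mathbb R^B$ with independent coordinates, means $\psi_i'=\|\mu^{(i)}\|^2/\sqrt k$, and variances at most $2+4\psi_i'$.

The server applies Lemma 7 to $Z$ with $\alpha=c\varepsilon$ and to $Z'$ with $\alpha=1$. It rejects the null if either test does.

Both means vanish under the null. Under the alternative, if some block has $\|\mu^{(i)}\|^2>\sqrt k$, the second test detects it. Otherwise, (b) and (c) show that $Z$ satisfies the hypotheses of Lemma 7 with $\|\mathbb EZ\|\ge c\varepsilon$. The number of users is $O(B\sqrt d/\varepsilon^2)=O(d^{3/2}/(L\varepsilon^2))$.

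### 3.3. Public-Coin Upper Bound

As in Acharya et al. (2020a), the users project their samples onto a common uniformly random $k$-dimensional subspace. With probability at least $9/10$, the projected mean has squared norm at least $c(k/d)\|\mu\|^2$.

They then run the block protocol in dimension $k$, with separation $\varepsilon'=\varepsilon\sqrt{ck/d}$. A linear substitution does not increase the degree. The number of users is $O(\sqrt k/\varepsilon'^2)=O(d/(\sqrt L\varepsilon^2))$.

## 4. Lower Bounds

### 4.1. Heuristic argument

This subsection is only motivation. Suppose that $f$ conveys $k$ bits by being constant, to precision $2^{-k}$, on cells of Gaussian measure $2^{-k}$. When a sample is rotated in a random direction, it leaves its cell after an angle of about $1/\sqrt k$ at most. Each passage from flat to steep should use about $k$ complex zeros of the derivative along the circle. There are only $O(D)$ such zeros, which suggests $k^{3/2}=O(D)$.

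A general statistic has no such cells, and it may have poles. The proof uses quantile intervals as cells, chooses their resolution separately for each sample, and passes around the poles in the complex plane.

### 4.2. Growth along a random circle

For a nonzero real trigonometric polynomial $g$, real $\theta$ and $t>0$, define
$$\Gamma_g(\theta,t):=\log\max_{z\in\mathbb C,\ |z|\le t}\frac{|g(\theta+z)|}{|g(\theta)|}\ \ge0 .$$

**Lemma 8** *If $g$ has degree at most $m$, then $\frac1{2\pi}\int_0^{2\pi}\Gamma_g(\theta,t)^{0.9}\,d\theta\le C(mt)^{0.9}$.*

**Proof** We may assume that the degree is exactly $m\ge1$. Factor
$$g(z)=a\,e^{-imz}\prod_{j=1}^{2m}(e^{iz}-w_j),\qquad w_j\ne0 .$$
Whenever $|w_j|<1$, replace the corresponding factor by $1-\overline{w_j}e^{iz}$. The resulting function $\tilde g$ has the same form, with roots $|\tilde w_j|\ge1$. It satisfies $|\tilde g|=|g|$ on the real line and $|\tilde g|\ge|g|$ above it.

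Put $u=\log|\tilde g|$ and
$$H(z):=i\,\frac{\tilde g'(z)}{\tilde g(z)}=\frac12\sum_{j=1}^{2m}\frac{\tilde w_j+e^{iz}}{\tilde w_j-e^{iz}}.$$
For $z=x+iy$ with $y>0$, we have $\partial_yu=\operatorname{Re}H>0$ and $|\partial_xu|\le|H|$.

Let $z_0=\theta+2it$. Since $\operatorname{Re}H>0$ on the open disc of radius $2t$ about $z_0$, the Borel–Carathéodory inequality gives $|H|\le3|H(z_0)|$ within distance $t$ of $z_0$. For $|z|\le t$ with $\operatorname{Im}z\ge0$, it follows that
$$\log|g(\theta+z)|\le u(\theta+z)\le u(z_0+\operatorname{Re}z)\le u(z_0)+3t|H(z_0)|.$$
Since $|g(\bar z)|=|g(z)|$, we conclude that
$$\Gamma_g(\theta,t)\le\big[u(\theta+2it)-u(\theta)\big]+3t\,|H(\theta+2it)|. \tag{3}$$

As a function of $e^{iz}$, $H$ is holomorphic in the unit disc and equals $m$ at the origin. Its mean over each horizontal period is therefore $m$. So the bracket in (3) is nonnegative with mean $2mt$.

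Likewise, $H^{0.9}$ has mean $m^{0.9}$. As in Kolmogorov's inequality for conjugate functions, $\operatorname{Re}H^{0.9}\ge\cos(0.45\pi)|H|^{0.9}$, so $|H|^{0.9}$ has mean at most $Cm^{0.9}$. The lemma follows from (3), subadditivity of $x^{0.9}$, and Jensen's inequality. ∎

Fix a nonconstant rational function $f=p/q$ of degree at most $D$. Let $X,X'$ be independent standard Gaussian vectors, and put
$$X_\theta=X\cos\theta+X'\sin\theta,\qquad S=|\langle\nabla f(X),X'\rangle|.$$
The process $(X_\theta)$ is stationary, and $S>0$ almost surely.

**Lemma 9** *For $0<t\le1$ and $j>0$,*
$$\Pr\big[|f(X_t)-f(X)|>8\pi Se^j\big]\le C(Dt/j)^{0.9}.$$

**Proof** Let $P(\theta)=p(X_\theta)$, $Q(\theta)=q(X_\theta)$ and $R=P'Q-PQ'$. These are real trigonometric polynomials of degree at most $2D$. Almost surely $Q(0)$, $Q(t)$ and $R(0)$ are nonzero. The function $\phi=P/Q$ has $\phi'=R/Q^2$ and $|\phi'(0)|=S$. Define
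$$E=\Gamma_R(0,4t)+\Gamma_Q(0,22t)+\Gamma_Q(t,t).$$
By stationarity and Lemma 8, $\mathbb E[E^{0.9}]\le C(Dt)^{0.9}$.

By (F4), there is a circle about $0$ of radius between $2t$ and $4t$ on which $|Q|\ge|Q(0)|e^{-7\Gamma_Q(0,22t)}$. On this circle $|\phi'|\le Se^{14E}$. Let $y_0$ be any value of $\phi$ on the circle. Integrating along it gives $|\phi-y_0|\le4\pi tSe^{14E}$, and hence
$$|P-y_0Q|\le4\pi tS\,|Q(0)|\,e^{15E}.$$
The function $P-y_0Q$ is entire, so this bound also holds inside the circle.

Evaluate it at $0$ and at $t$, and use $|Q(0)|\le e^E|Q(t)|$. This yields $|\phi(t)-\phi(0)|\le8\pi Se^{16E}$. Markov's inequality for $E^{0.9}$ completes the proof. ∎

### 4.3. The information bound

The mutual information between $X$ and $f(X)$ is infinite, so we measure information about a noisy copy of $X$. Write $X=(U+U')/\sqrt2$, where $U,U',X'$ are independent standard Gaussian vectors.

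**Proposition 10** *Every rational $f$ of degree at most $D$ satisfies $I(U;f(X))\le CD^{2/3}$.*

**Proof** Assume that $f$ is nonconstant. Its gradient is nonzero almost everywhere, so $f(X)$ has a density, and it has a conditional density $\nu_u$ given $U=u$. For every nonnegative $\bar\nu$ with $\int\bar\nu\le1$,
$$I(U;f(X))\le\mathbb E\log\frac{\nu_U(f(X))}{\bar\nu(f(X))}=\mathbb E\log\big(\nu_U(f(X))\,S\big)+\mathbb E\log\frac1{\bar\nu(f(X))\,S}. \tag{4}$$
The estimates below show that both terms on the right have integrable positive parts.

*Step 1: the first term.* We use Kane's counting argument. Fix $u$, and let
$$\psi(\theta)=f\big((u+U'\cos\theta+X'\sin\theta)/\sqrt2\big).$$
Unless it is constant, $\psi$ takes each value at most $2D$ times in a period. By change of variables,
$$\frac1{2\pi}\int_0^{2\pi}\nu_u(\psi(\theta))\,|\psi'(\theta)|\,d\theta\le\frac D\pi .$$
Take expectations and use stationarity. At $u=U$ we have $\psi(0)=f(X)$ and $|\psi'(0)|=S/\sqrt2$, so $\mathbb E[\nu_U(f(X))S]\le D$. By Jensen's inequality, the first term of (4) is at most $\log D$.

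*Step 2: a nearby quantile.* For $j\ge1$, choose a set $\mathcal Q_j$ of $2^j-1$ points that cut the line into intervals of probability $2^{-j}$ under $f(X)$. Define
$$J:=\min\big\{j\ge1:\operatorname{dist}(f(X),\mathcal Q_j)\le8\pi Se^j\big\}.$$
We claim that $\mathbb EJ\le CD^{2/3}$.

For $0<t\le1$, (F2) bounds the probability that $f(X)$ and $f(X_t)$ fall in the same interval by
$$2^j\cdot2^{-2j/(1+\cos t)}=2^{-j\tan^2(t/2)}\le2^{-jt^2/4}.$$
If they fall in different intervals, a point of $\mathcal Q_j$ lies between them. Lemma 9 therefore gives
$$\Pr[J>j]\le2^{-jt^2/4}+C(Dt/j)^{0.9}.$$
For an integer $j=\lambda D^{2/3}$ with $\lambda\ge1$, choose $t=(\lambda D)^{-1/3}$. Then $jt^2=\lambda^{1/3}$ and $Dt/j=\lambda^{-4/3}$, so $\Pr[J>j]\le C\lambda^{-6/5}$. Summing over $j$ proves the claim.

*Step 3: the second term.* The function
$$\omega(z)=\frac1{2\pi|z|\,(1+\log^2|z|)}$$
is a probability density on $\mathbb R$ and decreases with $|z|$. Choose
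$$\bar\nu(y)=\sum_{j\ge1}4^{-j}\sum_{y'\in\mathcal Q_j}\omega(y-y'),$$
which has mass at most $1$. By the definition of $J$, we have $\bar\nu(f(X))\ge4^{-J}\omega(8\pi Se^J)$. Consequently,
$$\log\frac1{\bar\nu(f(X))\,S}\le CJ+2\log\big(1+|\log S|\big). \tag{5}$$

It remains to control $\log S$. We have
$$S=\frac{|\langle(q\nabla p-p\nabla q)(X),X'\rangle|}{q(X)^2}.$$
Multiplying $p$ and $q$ by nonzero constants does not change $I(U;f(X))$. We may therefore assume from the start that this numerator and denominator both have second moment $1$. Both come from polynomials of degree at most $2D$, so (F3) gives $\mathbb E|\log S|\le CD^2$.

By (5), Step 2 and Jensen's inequality, the second term of (4) is at most $CD^{2/3}+2\log(1+CD^2)=O(D^{2/3})$. ∎

**Proof of Theorems 1, 2 and 3** Let $Y$ be the output of a channel $W$ that produces $(\ell,D)$-messages, and first take $\mu=0$. Conditioning on the private seed and applying the chain rule gives
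$$I(U;Y)\le\ell\log2+CD^{2/3}.$$
Also, $\mathbb E[U\mid Y]=\mathbb E[X\mid Y]/\sqrt2$. By (F1),
$$\operatorname{tr}F_W(0)=2\,\mathbb E\|\mathbb E[U\mid Y]\|^2\le4I(U;Y)\le C(\ell+D^{2/3}).$$
The class of channels is closed under translation of the input, so the same bound holds at every $\mu$. The trace never exceeds $d$, and hence $\tau(W)\le\min(d,CL)$.

Taking $\ell=0$ gives the $O(\cdot)$ half of Theorem 1. Lemma 4 gives the lower bounds in Theorems 2 and 3. Section 3 proved the matching bounds. ∎

## 5. Connections and Conjectures

In Theorems 2 and 3, the contributions of the bits and of the real number add. This depends on choosing the function independently of the sample. If the bits may select the polynomial, the two together can carry much more information than the sum of their separate contributions.

**Proposition 11** *Let $\ell\ge4$ and $D\ge1$. There is a randomized channel with output $(\beta(x),f_{\beta(x)}(x))$, where $\beta(x)\in\{0,1\}^\ell$ and each $f_\beta$ is a polynomial of degree at most $D$, such that*
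$$\operatorname{tr}F_W(0)=\Omega\big(\min(d,\ell^{1/3}D^{2/3})\big).$$

**Proof** Let $k=\lfloor\min(d,c\,\ell^{1/3}D^{2/3})\rfloor$ for a small constant $c$. If $k<\max(k_0,10\ell)$, it suffices to send the signs of $\min(d,\ell)$ coordinates.

Otherwise, use the codebook of Lemma 6 on $k$ coordinates. Divide its indices into $2^{\ell-1}$ groups of size at most $4N2^{-\ell}$, and put $g=\ell/4$. Consider the event that some index $J$ satisfies all of the following:

* $s_J\in[k/2,k/2+1]$ and $\|a_J\|\le3\sqrt k$;
* every other score lies in $[-4k,k/2-1]$;
* every other score in the group of $J$ is at most $k/2-g$.

For $x\in\mathcal S$, this event has probability at least $c$, by independence, (2) and $e^g\le2^\ell$.

The bits report whether the event occurs and, if it does, the group of $J$. The real number is then $\sum_jb_jh(s_j)$, summed over that group, with $h$ from Lemma 5 for this $g$ and $\eta=1/(4NM)$. If the event fails, the real number is $0$. The degree is $O(k^{3/2}/\sqrt\ell)$, which is at most $D$ by the choice of $k$.

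On the event, rounding the real number to the nearest integer recovers $b_J$, and hence $v_J$. Let $V=v_J$ on the event and $V=0$ otherwise. Then $\|V\|\le4\sqrt k$ and $\mathbb E\langle V,X\rangle\ge ck$. Cauchy–Schwarz finishes the proof. ∎

We leave two questions open. The first is whether $\min(d,\ell+\ell^{1/3}D^{2/3})$ is the right order in the model of Proposition 11. Lemma 9 does not settle this, because the bits can single out a rare set on which its estimate fails.

The second concerns several real numbers. Applying Lemma 6 to disjoint blocks shows that $r$ polynomials can carry trace $\Omega(\min(d,rD^{2/3}))$. We conjecture that $rD^{2/3+o(1)}$ is an upper bound. Our proof covers only $r=1$, since the quantile argument uses the order of the real line.

## References

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2), 1980.

J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 68(1), 2022.

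J. Acharya, C. L. Canonne, and H. Tyagi. Distributed signal detection under communication constraints. *COLT*, 2020a.

J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 66(12), 2020b.

E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

C. L. Canonne and Nimitt. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426, 2026.

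A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

D. Grigoriev. Probabilistic communication complexity over the reals. *Comput. Complexity*, 17, 2008.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56(1), 2010.

D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 20, 2011.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, revised edition, 1980.

C. E. Mueller and F. B. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 48, 1982.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

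N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.

B. Szabó, L. Vuursteen, and H. van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.*, 51(3), 2023.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

L. Vuursteen, B. Szabó, A. van der Vaart, and H. van Zanten. Optimal testing using combined test statistics across independent studies. *NeurIPS*, 2023.

## Appendix A. Omitted Proofs: Lower Bound Framework

We prove Lemma 4. Adapting the prior to the channels follows Acharya et al. (2020b) and Szabó et al. (2023). Tracking the posterior user by user follows Acharya et al. (2022). Bounding mutual information through a log-Sobolev inequality follows Aras et al. (2019).

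**Proof of Lemma 4** For $d\le3$, the two-point bound $n=\Omega(1/\varepsilon^2)$ suffices. Assume $d\ge4$.

Fix channels $W_1,\dots,W_n$ and write $F_j=F_{W_j}(0)$. Let $\mathcal E$ be a subspace of dimension $k\ge d/2$ on which the quadratic form of $\sum_jF_j$ is at most $\lambda\|\cdot\|^2$. Let $\pi$ be uniform on the sphere of radius $\varepsilon$ in $\mathcal E$, and put $\sigma^2=\varepsilon^2/(k-1)\le4\varepsilon^2/d$.

Denote the law of the messages by $P$ when $\mu\sim\pi$, and by $P_0$ when $\mu=0$. We will show that
$$\mathrm{TV}(P,P_0)\le C\left(\frac{nT\varepsilon^2}{d^{3/2}}+\frac{\varepsilon^2\sqrt{nT\lambda}}{d}+\varepsilon^2\sqrt{\frac nd}\right). \tag{6}$$
Total variation is the supremum of its values over finite partitions of the individual messages, and such coarsening preserves the hypotheses. We may therefore assume that the alphabets are finite.

*Information about the mean.* The function $g_y(\mu)=\Pr_\mu[Y_j=y]$ has gradient $\mathbb E_\mu[(X-\mu)\mathbf 1\{Y_j=y\}]$. Hence $\sum_y\|\nabla g_y\|^2/g_y=\operatorname{tr}F_{W_j}(\mu)\le T$. By (F5) and conditional independence,
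$$\mathcal I:=I(\mu;Y_1,\dots,Y_n)\le\sum_jI(\mu;Y_j)\le n\sigma^2T/2. \tag{7}$$

*Posterior moments.* Let $\pi_j$ be the posterior after $j$ messages. Write $m_j$ for its mean, $\Sigma_j$ for its uncentered second moment matrix, and $K_j=\mathrm{KL}(\pi_j\|\pi)$.

A standard Gaussian vector $G$ in $\mathcal E$ has $\mathbb E\|G\|\ge\sqrt{k-1}$. Jensen's inequality over its radius shows that, for every vector $v$ and every $A\succeq0$ on $\mathcal E$ with $\|A\|_F=1$,
$$\mathbb E_\pi e^{\langle v,\mu\rangle}\le e^{\sigma^2\|v\|^2/2},\qquad\mathbb E_\pi e^{\mu^\top A\mu/(4\sigma^2)}\le\det(\mathbb I-A/2)^{-1/2}\le e^{\sqrt d/2}.$$
Apply the Gibbs variational principle with $v=m_j/\sigma^2$ and $A=\Sigma_j/\|\Sigma_j\|_F$. This gives
$$\|m_j\|^2\le2\sigma^2K_j,\qquad\|\Sigma_j\|_F\le\sigma^2\big(4K_j+2\sqrt d\big). \tag{8}$$

*One more message.* Given the first $j-1$ messages, the likelihood ratio of the next sample against $\gamma$ is
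$$\int e^{\langle\mu,x\rangle-\varepsilon^2/2}\,d\pi_{j-1}(\mu)=1+\langle m_{j-1},x\rangle+r(x).$$
Let $\mu,\mu'$ be independent draws from $\pi_{j-1}$. Since $|\langle\mu,\mu'\rangle|\le1$,
$$\mathbb E_\gamma r^2=\mathbb E\big[e^{\langle\mu,\mu'\rangle}-1-\langle\mu,\mu'\rangle\big]\le\mathbb E\langle\mu,\mu'\rangle^2=\|\Sigma_{j-1}\|_F^2 .$$
So the conditional law of $Y_j$ has $\chi^2$ divergence, and hence KL divergence, at most
$$2\,m_{j-1}^\top F_jm_{j-1}+2\|\Sigma_{j-1}\|_F^2 \tag{9}$$
from its null law.

*Summing over users.* Let $P'$ generate messages as $P$ does until some $K_j$ exceeds $\sqrt d$, and from the null afterwards. Under $P$, the sequence $(K_j)$ is a nonnegative submartingale with $\mathbb EK_n=\mathcal I$. Doob's inequality gives $\mathrm{TV}(P,P')\le\mathcal I/\sqrt d$.

Since $(m_j)$ is a martingale in $\mathcal E$,
$$\sum_j\mathbb E\,m_{j-1}^\top F_jm_{j-1}\le\sum_j\mathbb E\,m_n^\top F_jm_n\le2\lambda\sigma^2\mathcal I .$$
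Before the switch, (8) gives $\|\Sigma_{j-1}\|_F\le6\sigma^2\sqrt d$. The chain rule and (9) now yield
$$\mathrm{KL}(P'\|P_0)\le4\lambda\sigma^2\mathcal I+72n\sigma^4d .$$
Pinsker's inequality and (7) prove (6).

*Conclusion.* A correct test requires total variation at least $1/3$.

With private coins, let $\mathcal E$ be spanned by eigenvectors for the $\lceil d/2\rceil$ smallest eigenvalues of $\sum_jF_j$. We can then take $\lambda=2nT/d$, and (6) gives
$$n=\Omega\big(\min(d^{3/2}/(T\varepsilon^2),\,d/\varepsilon^4)\big).$$

With public coins, take $\mathcal E=\mathbb R^d$ and $\lambda=n$. The prior does not depend on the shared seed, so (6) can be averaged over that seed. Since $1\le T\le d$ and $\varepsilon\le1$, its right side is at most $C(2a+\sqrt a)$, where $a=n\sqrt T\varepsilon^2/d$. Hence $a=\Omega(1)$, that is, $n=\Omega(d/(\sqrt T\varepsilon^2))$. ∎
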